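# Prediction Error Determines the Efficiency Bound for the Expected Conditional Covariance in Gaussian Linear Models, With or Without Computational Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Expected Conditional Covariance (ECC) can be estimated when its nuisance functions need not be consistently estimable. The setting is a pair of linear regressions with standard Gaussian covariates, Gaussian errors and $p/n\to c\in(0,\infty)$. The coefficients follow an arbitrary bounded distribution, which may encode sparsity or any other structure. Fix a class of algorithms closed under polynomial-time reductions, such as all algorithms or all polynomial-time algorithms. Suppose that the best prediction error in the class has a deterministic limit, a $2\times2$ matrix $R$, that is continuous in $n/p$. We prove that the local asymptotic minimax variance for the ECC within the class, averaged over the coefficients, is
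$$q(\Sigma)-q(R)+c\,q(\Sigma+R),\qquad q(M)=M_{11}M_{22}+M_{12}^2,$$
where $\Sigma$ is the error covariance. An exactly unbiased estimator, built from black-box learners that are nearly optimal for prediction, comes arbitrarily close to this value. The lower bound is a reduction that turns any better ECC estimator into a better predictor. We also obtain the power envelope for conditional independence testing within the class. If approximate message passing is optimal among polynomial-time regression algorithms, as conjectured, then the polynomial-time efficiency bound can exceed the unrestricted one by an arbitrarily large factor.

## 1 Introduction

Double Machine Learning (DML) rests on a division of labor [1]. The nuisance functions are fitted by good prediction methods, and an influence function corrects the resulting estimate. When the fits converge quickly, their quality has no effect on the limiting variance. Under proportional asymptotics the fits typically do not converge at all [2, 3], and the choice of learner matters to first order.

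McGrath, Mukherjee, Mukherjee and Wang [4] examined this choice for the ECC. They derived the variances of six debiased estimators based on ridge regression, and found that the best penalty for prediction need not be the best for inference. They left open the smallest achievable variance and the effect of other regularizers. Both are instances of a more general question. If any learner may be used, and any structure in the nuisance functions may be exploited, what is the best variance, and which learner delivers it? The question has a computational side, because the statistically best learner for structured coefficients is often believed to be intractable [5, 6].

Several $\sqrt n$-consistent estimators of residual variances and covariances are known in this regime. They use moments [7–9], a random-effects likelihood [10], or corrections to convex regularized fits [11–13]. These works analyze particular procedures. Structure-agnostic theory [14, 15] allows black-box learners, but it treats their output as given and concerns rates. Computational barriers for functionals in sparse regression have also been studied at the level of rates [16]. We know of no earlier result that gives the optimal constant for general nuisance structure or for polynomial-time estimators. Like [4], we take the covariate covariance to be known. Without this, the $\sqrt n$ rate can fail when $c>1$, as Lu [17] shows for a single coefficient.

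### 1.1 Our Contributions

All results concern the Gaussian model of Section 2. The optimality statements require Assumption 1, which says that the best prediction error in the class has a continuous deterministic limit $R$.

- We show that nearly prediction-optimal learners, a second-order correction and repeated sample splitting give variance arbitrarily close to an explicit function $V$ of $R$. The learners need not be convex, smooth or stable.
- We show that no estimator in the same class has smaller local minimax risk. We also find the best local power of tests in the class.
- We give an example in which $\sqrt n$-consistent estimation takes polynomial time but, under a standard conjecture, efficient estimation does not.

The correction is the second-order influence function of Robins et al. [18], and repeated splitting is standard [1]. What is new is their optimality and the value of $V$. The proof borrows an idea from outcome indistinguishability [19, 20]: a predictor that cannot be improved looks like the truth to every available algorithm. It also uses the stabilizing effect of averaging over subsamples [21, 22].

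## 2 Problem Setup

We observe $n=\lfloor\kappa_0p\rfloor$ independent copies of $(X,A,Y)$, where $\kappa_0=1/c$ and $p\to\infty$. With $y=(A,Y)^\top$ and $B=(\alpha,\beta)\in\mathbb R^{p\times2}$, the model is
$$y=B^\top X+\varepsilon,\qquad X\sim N(0,I_p),\qquad \varepsilon\sim N(0,\Sigma)\text{ independent of }X.$$
The ECC is
$$\theta=\mathbb E[\operatorname{cov}(A,Y\mid X)]=\langle\Lambda,\Sigma\rangle,\qquad\Lambda=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Fix $\Sigma_0\succ0$, let $\theta_0=\langle\Lambda,\Sigma_0\rangle$, and let $\pi_p$ be any distribution on $\{\|B\|_F\le K\}$. Algorithms may depend on $\pi_p$ and $\Sigma_0$.

### 2.1 Algorithms and Prediction Error

Let $\mathcal A$ be a class of randomized algorithms that is *closed under polynomial-time reductions*. This means that it contains every polynomial-time procedure that uses real arithmetic, elementary functions, uniform and Gaussian draws, and calls to finitely many members of $\mathcal A$. A *learner* is a member of $\mathcal A$ that maps observations to a matrix $\hat B$ with $\|\hat B\|_F\le K$. It may use both responses to fit each column. Its error matrix is
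$$\hat R=(B-\hat B)^\top(B-\hat B).$$
The diagonal entries of $\hat R$ are the excess prediction errors for $A$ and $Y$.

**Assumption 1.** There are an open interval $\mathcal I\ni\kappa_0$ and a continuous matrix function $R(\cdot)$ on $\mathcal I$ with the following properties. For every $\kappa\in\mathcal I$ and $\eta>0$, with $B\sim\pi_p$, $\Sigma=\Sigma_0$ and $\lfloor\kappa p\rfloor$ observations:

(i) every learner satisfies $\mathbb P(\operatorname{tr}\hat R\le\operatorname{tr}R(\kappa)-\eta)\to0$;

(ii) some learner satisfies $\limsup_p\mathbb E\|\hat R-R(\kappa)\|_F\le\eta$.

The assumption concerns prediction only. Continuity excludes sample sizes at which the best prediction error jumps.

### 2.2 Estimation Strategy and Sample Splitting

Train a learner on part of the data, and let $\mathcal J$ be a disjoint set of $j\ge2$ observations. With residuals $\rho_i=y_i-\hat B^\top X_i$, define the *single-split estimator*
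$$\frac1j\sum_{i\in\mathcal J}\rho_i^\top\Lambda\rho_i-\frac1{j(j-1)}\sum_{i\ne l\in\mathcal J}(X_i^\top X_l)\,\rho_i^\top\Lambda\rho_l.\tag{1}$$
The first term is the usual doubly robust estimator, and the second estimates its bias. For every $(B,\Sigma)$ and every learner, (1) is exactly unbiased, with variance at most
$$C\Big(\frac1j+\frac p{j^2}\Big)\,\mathbb E(\operatorname{tr}\Sigma+\operatorname{tr}\hat R)^2.\tag{2}$$
We verify this in Appendix A.

A *repeated-split estimator* is an average of a fixed number of estimators (1), over independently drawn splits. Each split has a fixed training fraction and a fixed positive holdout fraction. These fractions, and the learner, may differ between splits. By (2), such an estimator is $\sqrt n$-consistent uniformly over bounded $(B,\Sigma)$, whether or not $\pi_p$ describes the truth.

### 2.3 Local Risk

An efficiency bound must rule out estimators that rely on exact knowledge of $\Sigma_0$ or $\pi_p$, so we perturb both. For symmetric $2\times2$ matrices $S$ and $G\succeq0$, let $P_{S,G}$ be the law under which
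$$\Sigma=\Sigma_0+\frac S{\sqrt n},\qquad B=B^\circ+\Delta,\qquad B^\circ\sim\pi_p,$$
and $\Delta$ is independent of $B^\circ$ with i.i.d. rows $N(0,G/(p\sqrt n))$. Thus $\|\Delta\|_F=O_P(n^{-1/4})$, which is the critical nuisance accuracy in DML. Let $\mathcal H_h$ be the set of such pairs with $\|S\|_F,\|G\|_F\le h$, and define
$$\operatorname{Risk}_h(T)=\sup_{(S,G)\in\mathcal H_h}n\,\mathbb E_{S,G}(T-\theta)^2.$$

## 3 Main Results

Write $\Gamma(\kappa)=\Sigma_0+R(\kappa)$ and $q(M)=2\operatorname{tr}(\Lambda M\Lambda M)=M_{11}M_{22}+M_{12}^2$. Set
$$V(\kappa)=q(\Sigma_0)-q(R(\kappa))+\kappa^{-1}q(\Gamma(\kappa)),\qquad V=V(\kappa_0).\tag{3}$$
If $\Sigma_0=I_2$ and $R(\kappa_0)=\operatorname{diag}(r_A,r_Y)$, then
$$V=1-r_Ar_Y+c(1+r_A)(1+r_Y).$$

### 3.1 Limiting Variance

**Theorem 1.** Under Assumption 1, for all $h,\eta>0$ there is a repeated-split estimator $\hat\theta\in\mathcal A$ with
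$$\limsup_p\operatorname{Risk}_h(\hat\theta)\le V+\eta.$$
Its learners may be any that satisfy Assumption 1(ii) at their training sizes with a small enough tolerance.

So nuisance functions can be tuned for prediction without loss of efficiency. This is compatible with [4], whose estimators use different corrections and a single split.

### 3.2 Efficiency Bound

**Theorem 2.** Under Assumption 1, for every $\eta>0$ there is an $h$ such that every estimator $T\in\mathcal A$ satisfies
$$\liminf_p\operatorname{Risk}_h(T)\ge V-\eta.$$

The estimator $T$ may be biased, and it need not fit any nuisance function.

Theorem 2 can be read as a reduction. Suppose some learners achieve a continuous curve $R(\cdot)$ in the sense of (ii), and some estimator $T$ violates the conclusion of the theorem. Apply the theorem to the class generated by $T$ and these learners. Then (i) must fail. Hence a polynomial-time procedure that calls them as black boxes predicts strictly better than $R(\kappa)$, with probability not tending to zero, for some $\kappa$ as close to $\kappa_0$ as we like.

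### 3.3 Conditional Independence Testing

Let $\Phi$ be the standard normal distribution function. Conditional independence is the case $\theta_0=0$ of part (b) below.

**Theorem 3.** Suppose Assumption 1 holds.

(a) The estimator in Theorem 1 can be chosen so that also
$$\limsup_p\ \sup_{\mathcal H_h}\ \sup_x\big|P_{S,G}\big(\sqrt n(\hat\theta-\theta)\le x\big)-\Phi(x/\sqrt V)\big|\le\eta.$$

(b) For every $t>0$ there is an $h$ with the following property. If a test $\phi\in\mathcal A$ has asymptotic level $a\in(0,1)$ uniformly over $\{(S,G)\in\mathcal H_h:\theta=\theta_0\}$, then
$$\limsup_p\ \inf_{(S,G)\in\mathcal H_h:\ \theta=\theta_0+t/\sqrt n}\mathbb E_{S,G}\,\phi\le\Phi\big(\Phi^{-1}(a)+t/\sqrt V\big).$$

By (a), Wald tests based on $\hat\theta$ come arbitrarily close to this envelope.

**Remark.** The proofs apply to every nonzero symmetric $\Lambda$, with $q(M)=2\operatorname{tr}(\Lambda M\Lambda M)$. They therefore cover the error variances as well. Theorem 1 and the Cramér–Rao inequality give $V\ge q(\Sigma_0)>0$.

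If the error variances are known, as in the model of [4], the bound is the minimum of $V$ over the diagonal entries of $\Lambda$. Indeed, at the minimizer the matrix $H_1$ in (7) has zero diagonal, so the path used for the lower bound keeps the variances fixed. When $\Sigma_0$ and $R$ are diagonal, the minimum equals (3).

## 4 Examples

### 4.1 Dense Coefficients

Let the rows of $\sqrt pB$ be i.i.d. $N(0,G_0)$ with $G_0\succ0$, conditioned on $\|B\|_F\le K$, where $K^2>\operatorname{tr}G_0$. The conditioning is asymptotically negligible. Without it the posterior is Gaussian, its mean is a ridge estimator, and its covariance has operator norm $O(1/p)$. Gaussian concentration and the Marchenko–Pastur law then give Assumption 1 for every class $\mathcal A$, with
$$R^{-1}=G_0^{-1}+\kappa(\Sigma_0+R)^{-1}.$$
For $G_0=\Sigma_0=I_2$ and $c=1$, we get $V=1+\sqrt5$. The moment estimator, which is (1) with $\hat B=0$ on the full sample, has limiting variance $6$.

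### 4.2 A Computational Gap in Efficiency

Let $\Sigma_0=I_2$, and let $\alpha,\beta$ be independent and uniform on $\{\pm b/\sqrt p\}^p$. Put $\operatorname{mmse}(s)=1-\mathbb E\tanh(s+\sqrt sZ)$ with $Z\sim N(0,1)$. By state evolution [23], the squared error of Bayes approximate message passing (AMP) for $\alpha$, after $k$ iterations on $\lfloor\kappa p\rfloor$ observations, converges in probability to $r_k$, where
$$r_0=b^2,\qquad r_{k+1}=b^2\operatorname{mmse}\big(\kappa b^2/(1+r_k)\big).\tag{4}$$
Let $r_{\rm AMP}(\kappa)=\lim_kr_k$.

The *AMP conjecture at $\kappa$* states that every polynomial-time algorithm given $\lfloor\kappa p\rfloor$ copies of $(X,A)$ has $|\hat\alpha-\alpha|^2\ge r_{\rm AMP}(\kappa)-o_P(1)$. This is proved for general first-order methods [6] and is open in general.

**Corollary 4.** Let $c>4$. In this example:

(a) some estimator, of unrestricted running time, has $\limsup_p\operatorname{Risk}_h\le C(c)$ for every $h$, where $C(c)$ does not depend on $b$;

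(b) if the AMP conjecture holds for $\kappa$ near $1/c$, then Theorems 1–3 hold for polynomial-time algorithms with
$$V=1-r^2+c(1+r)^2\ge(c-1)b^4/4,\qquad r=r_{\rm AMP}(1/c).$$

## 5 Conclusion

In the Gaussian linear model, and under Assumption 1, nuisance structure and computing budget affect the efficiency bound for the ECC only through the best attainable prediction error. Learners can be tuned for prediction, provided that the correction is of second order and the splitting is repeated.

The results have limits. The risk is averaged over $\pi_p$. The proof shows that suitable training fractions exist but does not choose them from data. The optimality statements use Gaussian errors and Gaussian covariates with known covariance. Extending them to generalized linear nuisance models, and so to average treatment effects, is a natural next step.

## References

[1] Chernozhukov, Chetverikov, Demirer, Duflo, Hansen, Newey, Robins. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.

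[2] Celentano, Wainwright. Challenges of the inconsistency regime. arXiv:2309.01362.

[3] Jiang, Mukherjee, Sen, Sur. A new central limit theorem for the augmented IPW estimator. arXiv:2205.10198.

[4] McGrath, Mukherjee, Mukherjee, Wang. Optimal nuisance function tuning for estimating a doubly robust functional under proportional asymptotics. arXiv:2509.25536.

[5] Barbier, Krzakala, Macris, Miolane, Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[6] Celentano, Montanari, Wu. The estimation error of general first order methods. *COLT*, 2020.

[7] Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[8] Kong, Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[9] Chen, Liu, Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

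[10] Dicker, Erdogdu. Maximum likelihood for variance estimation in high-dimensional linear models. *AISTATS*, 2016.

[11] Bayati, Erdogdu, Montanari. Estimating LASSO risk and noise level. *NeurIPS*, 2013.

[12] Celentano, Montanari. Correlation adjusted debiased Lasso. *JRSS B*, 2024.

[13] Tan, Romon, Bellec. Noise covariance estimation in multi-task high-dimensional linear models. *Bernoulli*, 2024.

[14] Balakrishnan, Kennedy, Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[15] Liu, Mukherjee, Robins. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

[16] Xie, Huang. Linear functional testing with general loadings in sparse regression. arXiv:2605.21360.

[17] Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

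[18] Robins, Li, Tchetgen, van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[19] Trevisan, Tulsiani, Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[20] Dwork, Kim, Reingold, Rothblum, Yona. Outcome indistinguishability. *STOC*, 2021.

[21] Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[22] Soloff, Barber, Willett. Bagging provides assumption-free stability. *JMLR*, 2024.

[23] Bayati, Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

## A Proof of Theorem 1

### A.1 Notation and Basic Identities

The proofs use Lemmas 5–9 of Appendix E, which depend only on this subsection.

Fix $h$. Expectations are under $P_{S,G}$ with $(S,G)\in\mathcal H_h$, and $\|\cdot\|$ denotes the $L^2$ norm of a random scalar or matrix. Every argument applies along arbitrary subsequences of $p$ and arbitrary sequences in $\mathcal H_h$. Hence, for fixed algorithms, all $o(1)$ terms are uniform over $\mathcal H_h$.

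The event $\|B\|_F>K+1$ has exponentially small probability, and all quantities below have polynomially bounded moments. We therefore omit this event from estimates.

**Admissible statistics.** A statistic is *admissible* if it is the output of an algorithm in $\mathcal A$, bounded by a fixed polynomial in $p$ and the norm of the input, or the average of such an output over the algorithm's randomness. An average of this kind can be computed in $\mathcal A$ to any inverse polynomial $L^2$ accuracy by Monte Carlo. When we use one inside a learner, we apply only clipping and linear operations with polynomially bounded coefficients to it. The Monte Carlo error is then $o(1)$.

**Hoeffding decomposition.** Condition on $B$. Let $\mathbb E_i$ integrate out observation $i$, and put $D_i=I-\mathbb E_i$. A symmetric function $F$ of $N$ observations has orthogonal Hoeffding components $F_0,F_1,\dots$, and
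$$\|D_1F\|^2=\sum_k\frac kN\|F_k\|^2,\qquad\|D_1D_2F\|^2=\sum_k\frac{k(k-1)}{N(N-1)}\|F_k\|^2.$$
If $F$ is a symmetric function of $m$ observations and $\bar F$ is its average over all $m$-subsets of $N$ observations, then
$$\|\bar F_k\|^2=w_k\|F_k\|^2,\qquad w_k=\binom mk\Big/\binom Nk\le(m/N)^k.\tag{5}$$
Call a symmetric, nonrandomized, admissible statistic $T$ *stable with constant $L$* if
$$\|D_1T\|\le Lp^{-1},\qquad\|D_1D_2T\|\le Lp^{-3/2}.$$

**Scores.** Let $\Omega=\Sigma^{-1}$ and $\Xi_i=\Omega\varepsilon_i\varepsilon_i^\top\Omega-\Omega$. For a statistic $T$ of $N=O(p)$ observations, $\nabla_S\mathbb ET=\mathbb E[T\ell_S]$ and $\nabla_G\mathbb ET=\mathbb E[T\ell_G]$, where
$$\ell_S=\frac1{2\sqrt n}\sum_i\Xi_i,\qquad\ell_G=\frac1{2p\sqrt n}\Big\{\sum_i|X_i|^2\Xi_i+\sum_{i\ne l}(X_i^\top X_l)\,\Omega\varepsilon_i\varepsilon_l^\top\Omega\Big\}.\tag{6}$$
The second formula follows from the heat equation for $\Delta$ by differentiating the likelihood twice in $B$. At singular $G$ we take it as the definition of the gradient. Both scores are $O(1)$ in $L^2$.

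Let $\partial_\kappa$ denote the derivative in $(S,G)$ along
$$H_1=2\big(\Sigma_0\Lambda\Sigma_0-R\Lambda R+\kappa^{-1}\Gamma\Lambda\Gamma\big),\qquad H_2=-2\kappa^{-1}\Gamma\Lambda\Gamma,\tag{7}$$
with $R=R(\kappa)$ and $\Gamma=\Gamma(\kappa)$. If $T$ is unbiased for all $(B,\Sigma)$, then
$$\sqrt n\,\partial_\kappa\mathbb ET=\langle\Lambda,H_1\rangle=V(\kappa).\tag{8}$$

**The kernel of (1).** Put $E=B-\hat B$, $z_i=E^\top X_i$ and $\xi_i=X_i\rho_i^\top-E$, so that $\rho_i=\varepsilon_i+z_i$. Given $B$ and $\hat B$, (1) is a U-statistic. Expanding its symmetrized kernel gives
$$\theta+\tfrac12(a_1+a_2)-\langle\Lambda,\xi_1^\top\xi_2\rangle,\qquad a_i=\big\langle\Lambda,\ (\varepsilon_i\varepsilon_i^\top-\Sigma)-(z_iz_i^\top-\hat R)\big\rangle.\tag{9}$$
Since $a_i$ and $\xi_i$ are centered, (1) is unbiased.

Let $g_i=(X_i,\Sigma^{-1/2}\varepsilon_i)\sim N(0,I_{p+2})$ and $W_i=g_ig_i^\top-I$. Let $\Pi$ be the orthogonal projector onto the first $p$ coordinates. Define
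$$Q=\begin{pmatrix}E\\\Sigma^{1/2}\end{pmatrix}\Lambda\begin{pmatrix}E\\\Sigma^{1/2}\end{pmatrix}^{\!\top},\qquad Q^\flat=(I-\Pi)Q(I-\Pi)-\Pi Q\Pi.$$
Then both random terms in (9) are linear in $Q$:
$$a_i=\langle Q^\flat,W_i\rangle,\qquad\langle\Lambda,\xi_1^\top\xi_2\rangle=\operatorname{tr}(W_1\Pi W_2Q).\tag{10}$$
For a fixed matrix $M$,
$$\mathbb E[\operatorname{tr}(W_iM)]^2\le2\|M\|_F^2,\qquad\mathbb E\|W_iM\|_F^2=(p+3)\|M\|_F^2.\tag{11}$$
Equations (9)–(11) prove (2).

Given $\kappa\in\mathcal I$, write $N=\lfloor\kappa p\rfloor$. Consider a learner that uses $m\le N-2$ observations. It is *$\eta$-accurate at $\kappa$* if
$$\limsup_p\sup_{\mathcal H_h}\mathbb E\|\hat R-R(\kappa)\|_F\le\eta.$$
Its *complete-split estimator* $\bar\theta$ is the average of (1) over its randomness and over all ordered training sets of size $m$ among $N$ observations, with the remainder held out.

### A.2 Construction of the Estimator

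Assumption 1 implies that $r(\kappa)=\operatorname{tr}R(\kappa)$ is nonincreasing. It is therefore differentiable almost everywhere.

**Claim.** Let $r$ be differentiable at $\kappa$, and let $\eta,\eta_0>0$. There is a finite average $\theta^\kappa$ of complete-split estimators, whose learners are all $\eta_0$-accurate at $\kappa$, such that
$$N\|\theta^\kappa-\theta\|^2\le V(\kappa)+\eta+o(1).$$

*Proof.* For $\kappa'<\kappa$, Lemma 5 provides a learner on $\lfloor\kappa'p\rfloor$ observations with $\mathbb E\|\hat R-R(\kappa')\|_F\le\kappa-\kappa'+o(1)$. By continuity of $R$, its accuracy at $\kappa$ tends to zero as $\kappa'\uparrow\kappa$. Denote its complete-split estimator by $\bar\theta_{\kappa'}$.

Let $\bar B$ be the average of $\hat B$ over its randomness and over all ordered training sets among $N-2$ observations. Up to Monte Carlo error, $\bar B$ is a learner. By Pythagoras and part (i) of the assumption,
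$$\|\hat B-\bar B\|^2=\|\hat B-B\|^2-\|\bar B-B\|^2\le r(\kappa')-r(\kappa)+2(\kappa-\kappa')+o(1).$$
Differentiability bounds this by $C(\kappa-\kappa')+o(1)$. Lemma 9 now gives
$$N\|\bar\theta_{\kappa'}-\theta\|^2\le C_*+o(1),\tag{12}$$
where $C_*$ does not depend on $\kappa'$ near $\kappa$.

Choose $\kappa_1<\dots<\kappa_J<\kappa$ one after another, all close enough to $\kappa$ to give $\eta_0$-accuracy. Each $\bar\theta_{\kappa_i}$ is unbiased, and it is stable by Lemma 9. So by Lemma 8 and (8), we can take $\kappa_j$ so close to $\kappa$ that
$$N\,\mathbb E[(\bar\theta_{\kappa_i}-\theta)(\bar\theta_{\kappa_j}-\theta)]\le V(\kappa)+\eta/2+o(1)\qquad\text{for all }i<j.$$
Together with (12), this shows that the average of the $J$ estimators satisfies
$$N\|\theta^\kappa-\theta\|^2\le\frac{C_*}J+\Big(1-\frac1J\Big)\big(V(\kappa)+\eta/2\big)+o(1).$$
Taking $J$ large proves the claim. ∎

Apply the claim at a differentiability point $\kappa<\kappa_0$, using $N$ of the $n$ observations. Replace each complete-split estimator by an average over $M$ random splits. This preserves unbiasedness, and by (2) it adds $O(1/(Mp))$ to the mean squared error. The limiting risk is at most
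$$(\kappa_0/\kappa)\big(V(\kappa)+\eta\big)+O(1/M).$$
Take $\kappa$ close to $\kappa_0$, then $M$ large, and rename $\eta$. This proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 The Estimator Acts as a Score

Let $\hat\theta$ be given by Theorem 1 for $(h,\eta)$, with $\eta\le1$. We show that every admissible statistic $U$ of $n$ observations with $\|U\|\le1$ satisfies
$$\big|\partial_{\kappa_0}\mathbb EU-\sqrt n\,\mathbb E[U(\hat\theta-\theta)]\big|\le C_h\sqrt\eta+o(1).\tag{13}$$

Choose a differentiability point $\kappa>\kappa_0$ of $r$ with $|\kappa-\kappa_0|+\|R(\kappa)-R(\kappa_0)\|_F\le\eta$. Let $\bar U$ be the average of $U$ over its randomness and all ordered $n$-subsets of $N$ observations. By (5), $\bar U/\sqrt n$ is stable with a constant that depends only on $\kappa$ and $\kappa_0$.

Take $\theta^\kappa$ from the claim, with $\eta_0$ small enough relative to this constant. Since $\theta^\kappa$ is symmetric, Lemma 8 gives
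$$\partial_\kappa\mathbb EU=\frac N{\sqrt n}\,\mathbb E[U(\theta^\kappa-\theta)]+O(\eta)+o(1).\tag{14}$$
Apply (14) to a constant multiple of $\sqrt n(\hat\theta-\theta_0)$ and use (8). This yields
$$n\,\mathbb E[(\hat\theta-\theta)(\theta^\kappa-\theta)]=V+O_h(\eta)+o(1).$$
Both $n\|\hat\theta-\theta\|^2$ and $n\|\theta^\kappa-\theta\|^2$ are at most $V+O(\eta)+o(1)$. Hence $n\|\hat\theta-\theta^\kappa\|^2\le C_h\eta+o(1)$.

We may therefore replace $\theta^\kappa$ by $\hat\theta$ in (14) at a cost of $O_h(\sqrt\eta)+o(1)$. Replacing $N$ by $n$ costs $O(\eta)$. So does replacing $\partial_\kappa$ by $\partial_{\kappa_0}$, because the scores (6) are bounded in $L^2$. This proves (13).

### B.2 Integration along a Path

We integrate the resulting information inequality, as in the classical argument of Hodges and Lehmann. Fix $s_0>0$, take $H_1,H_2$ at $\kappa_0$, and consider
$$(S,G)=(sH_1,\ dI_2+sH_2),\qquad|s|\le s_0,\qquad d=s_0\|H_2\|_F+1.\tag{15}$$
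Choose $h$ so that this path lies in $\mathcal H_h$. Along it, $\theta_s=\theta_0+sV/\sqrt n$.

Suppose $\operatorname{Risk}_h(T)\to\varrho<\infty$ along a subsequence. Clipping $T$ to $[\theta_0-1,\theta_0+1]$ makes it admissible and, for large $p$, does not increase its risk. The scaled bias $m(s)=\sqrt n(\mathbb E_sT-\theta_s)$ satisfies $|m(s)|\le\sqrt\varrho+o(1)$. Applying (13) to a constant multiple of $\sqrt n(T-\theta_0)$ gives
$$m'(s)+V=n\,\mathbb E_s[(T-\theta_s)(\hat\theta-\theta_s)]+O_{h,\varrho}(\sqrt\eta)+o(1).$$
The first term on the right is at most $\sqrt{\varrho(V+\eta)}+o(1)$. Average over $s\in[-s_0,s_0]$, then let $p\to\infty$ and $\eta\to0$. We obtain
$$V\le\sqrt\varrho\,\big(\sqrt V+1/s_0\big).$$
Taking $s_0$ large proves the theorem. ∎

## C Proof of Theorem 3

Fix a base point $(S,G)$ with $G\succ0$, and a segment through it in direction $(H_1,H_2)$ that lies in some $\mathcal H_{h'}$. Index the segment by $s$, with $s=0$ at the base point. Let $\hat\theta$ be given by Theorem 1 for $(h',\eta)$. Let $Z$ be $\sqrt n$ times the difference between $\hat\theta$ and the ECC at the base point, so that $\sqrt n(\hat\theta-\theta)=Z-sV$ at $s$.

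Take a test $\phi\in\mathcal A$, a compactly supported piecewise linear function $\chi:\mathbb R\to[0,1]$, and a point $u$ of the segment. Define
$$F(s)=\mathbb E_s\big[\phi\,\chi(Z)\exp\{(u-s)Z-(u^2-s^2)V/2\}\big].$$
The integrand is bounded and admissible. Differentiating the exponential multiplies it by $-(Z-sV)$. By (13), differentiating the law multiplies it by $Z-sV$, up to an error $O(\sqrt\eta)+o(1)$. The errors are bounded in $s$ by (6), so we may integrate them. This gives
$$\mathbb E_u[\phi\chi(Z)]=\mathbb E_{s=0}\big[\phi\chi(Z)e^{uZ-u^2V/2}\big]+O(\sqrt\eta)+o(1).\tag{16}$$

Take tolerances $\eta_j\to0$ and dimensions $p_j\to\infty$. Let $p_j$ grow so fast that the error in (16) vanishes for countably many chosen base points, tests, cutoffs $\chi\uparrow1$ and values of $u$. The risk bound makes $Z$ tight at every point of the segment.

Along a subsequence, $(Z,\phi)$ converges in law at the base point to some $(Z_*,\phi_*)$. With the constant test $1$, (16) gives $\mathbb Ee^{uZ_*}=e^{u^2V/2}$ for a dense set of $u$ near zero. Thus $Z_*\sim N(0,V)$. For a general test, (16) gives
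$$\mathbb E_u\phi\to\mathbb E\big[\phi_*e^{uZ_*-u^2V/2}\big].\tag{17}$$

*Part (a).* Use $h'=h+1$. If the statement failed for the estimators at every tolerance $\eta_j$, we could choose the $p_j$ and points $(S_j,G_j)\to(S,G)\in\mathcal H_h$ at which it fails. We have just shown that the limit is $N(0,V)$ at $(S,G+dI_2)$ for every small rational $d>0$. By (6), the law of the data is Lipschitz in $(S,G)$ in total variation, uniformly in $p$. Letting $d\to0$ gives a contradiction.

*Part (b).* Use the path (15) with $s_0>u=t/V$, and choose the $p_j$ along a subsequence that attains $\limsup_p\mathbb E_u\phi$. The base point belongs to the null hypothesis, so $\mathbb E\phi_*\le a$. The Neyman–Pearson lemma bounds (17) by $\Phi(\Phi^{-1}(a)+u\sqrt V)$. ∎

## D Proof of Corollary 4

*Part (a).* Fit each column by least squares over $\{\pm b/\sqrt p\}^p$, using $m=\lfloor n/2\rfloor$ observations with design matrix $\mathbf X$. Under $P_{0,0}$, a candidate $\alpha'$ fits at least as well as $\alpha$ with probability at most
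$$\mathbb E\exp\big(-|\mathbf X(\alpha'-\alpha)|^2/8\big)=\big(1+|\alpha'-\alpha|^2/4\big)^{-m/2}.$$
A union bound over the $2^p$ candidates shows that both squared errors are at most $4\cdot32^c$ with probability tending to one. By Lemma 5, the same holds up to $o_P(1)$ under $P_{S,G}$. Since $\hat B$ is bounded, (2) proves the claim.

*Part (b).* We use the standard facts that $\operatorname{mmse}(0)=1$ and that $-\operatorname{mmse}'$ is the expected squared posterior variance, which lies in $[0,1]$. For $\kappa<1/4$, the map in (4) therefore sends $[b^2/2,b^2]$ into itself and has Lipschitz constant at most $4\kappa<1$ there. Hence $r_{\rm AMP}$ is continuous on $(0,1/4)$ and at least $b^2/2$.

It remains to verify Assumption 1 with $R=r_{\rm AMP}I_2$. An algorithm that sees only $(X,A)$ can draw $\beta$ and simulate $Y$. The conjecture therefore applies to each column of a joint learner, which gives (i).

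For (ii), run $k$ iterations of AMP on each response. The diagonal entries of $\hat R$ converge to $r_k$. An algorithm that simulates $Y$ also knows $v=(\beta-\hat\beta)/(2b)$, and $|v|\le1$. The proof of Lemma 6, applied to the single response $A$, gives
$$\limsup_p\mathbb E\hat R_{12}^2\le4b^2(r_k-r_{\rm AMP}).$$
Taking $k$ large proves (ii). ∎

## E Some Auxiliary Lemmas

**Lemma 5.** Let $F\in[0,1]$ be a function of $B^\circ$, of $N=O(p)$ observations and of independent randomness. Uniformly over $\mathcal H_h$,
$$\mathbb E_{S,G}F\le C_h(\mathbb E_{0,0}F)^{1/2}+o(1).$$
Consequently, both parts of Assumption 1 hold uniformly under the laws $P_{S,G}$, $(S,G)\in\mathcal H_h$.

*Proof.* This is Ingster's second moment calculation. Transform $y$ so that $\Sigma_0=I_2$, and put $\tilde S=\Sigma-I_2$ and $M=(I_2-\tilde S^2)^{-1}$. Condition $\Delta$ on $\|\Delta\|_F^2\le C_hp^{-1/2}$, which changes the law by $o(1)$ in total variation.

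Let $\Delta'$ be an independent copy, and set $u=\Delta^\top X$ and $u'=\Delta'^\top X$. Given $B^\circ$, the product of the two likelihood ratios for one observation has $P_{0,0}$-expectation
$$(\det M)^{1/2}\,\mathbb E_X\exp\big\{u^\top Mu'+\tfrac12u^\top\tilde SMu+\tfrac12u'^\top\tilde SMu'\big\}=1+\langle\Delta,\Delta'\rangle+O(1/p).$$
The second moment of the full likelihood ratio is therefore at most $C_h\mathbb E\exp(N\langle\Delta,\Delta'\rangle)$. Given $\Delta$, and before conditioning $\Delta'$, the exponent is a centered Gaussian with variance $O(p^2p^{-1/2}p^{-3/2})=O(1)$. So the second moment is bounded, and Cauchy–Schwarz gives the inequality. The last assertion follows because $\|B-B^\circ\|\to0$. ∎

In Lemmas 6–8, $\kappa\in\mathcal I$ is fixed and $\hat B$ is $\eta$-accurate at $\kappa$, with $\eta\le1$. It is trained on observations $3,\dots,m+2$. The first lemma says that no algorithm in the class can find a direction correlated with its error.

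**Lemma 6.** Let $v\in\mathbb R^p$, with $|v|\le1$, be computed in $\mathcal A$ from $\hat B$ and the first $N+2$ observations. Then
$$\|E^\top v\|^2\le2\eta+o(1).$$

*Proof.* Fix a small $\zeta>0$. Estimate $t=E^\top v$ by the mean $\hat t$ of $(X_i^\top v)\rho_i$ over $\lfloor\zeta p\rfloor$ new observations. Then $\|\hat t-t\|^2=O(1/p)$, and
$$\|E-v\hat t^\top\|_F^2\le\|E\|_F^2-|t|^2+|\hat t-t|^2.$$
Project $\hat B+v\hat t^\top$ onto the ball of radius $K$. This increases its mean squared error by at most $o(1)$, and the result is a learner using at most $\lfloor(\kappa+2\zeta)p\rfloor$ observations. Part (i) of the assumption gives
$$\|t\|^2\le\operatorname{tr}R(\kappa)+2\eta-\operatorname{tr}R(\kappa+2\zeta)+o(1).$$
Let $\zeta\to0$. ∎

The next lemma says that an admissible statistic cannot tell how a held-out residual $\rho_i$ divides into noise $\varepsilon_i$ and prediction error $z_i$. Let $\mathcal F$ be generated by $B$, $\hat B$ and observations $3,\dots,N+2$. Write $z=(z_1,z_2)$ and $\rho=(\rho_1,\rho_2)$.

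**Lemma 7.** Let $f$ be an admissible statistic of the first $N+2$ observations with $\mathbb E|f|^{3/2}\le1$. Let $\psi(z,\rho)$ be a polynomial of degree at most two with bounded $\mathcal F$-measurable coefficients. Then
$$\big|\mathbb E\big[f\,\{\psi-\mathbb E(\psi\mid\rho,\mathcal F)\}\big]\big|\le C\eta^{1/10}+o(1).$$

*Proof.* Given $\mathcal F$, the pair $(z,\rho)$ is Gaussian. So $\tilde\psi=\psi-\mathbb E(\psi\mid\rho,\mathcal F)$ is again a polynomial with bounded coefficients. By Hölder's inequality with exponents $3/2,6,6$, clipping $f$ at $\pm\tau$ changes the expectation by at most $C\tau^{-1/4}$. Assume from now on that $|f|\le\tau$.

Given $\mathcal F$, regard $f$ as a function of $x=(X_1,X_2)$ and $\rho$, by substituting $y_i=\hat B^\top X_i+\rho_i$. Evaluating this function does not require knowing $B$. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density and put
$$\Psi(z,\rho)=\tilde\psi(z,\rho)\,\varphi_\Sigma(\rho_1-z_1)\,\varphi_\Sigma(\rho_2-z_2).$$
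With $x\sim N(0,I_{2p})$ and $z_i=E^\top x_i$,
$$\mathbb E[f\tilde\psi\mid\mathcal F]=\int\mathbb E_x[f(x,\rho)\Psi(z,\rho)]\,d\rho,\qquad\mathbb E_x\Psi(z,\rho)=0\ \text{ for every }\rho.$$

We use the rotation identity of Maurey and Pisier. For independent standard Gaussian vectors $x,x'$, bounded $f$, and smooth $F$ with bounded gradient,
$$\operatorname{cov}\big(f(x),F(x)\big)=\int_0^{\pi/2}\mathbb E\big[f(x\cos\vartheta+x'\sin\vartheta)\ x'^\top\nabla F(x)\big]\,d\vartheta.$$
To check it, rotate $(x,x')$ by $\vartheta$. The integrand becomes $-\frac d{d\vartheta}\mathbb E[f(x)F(x\cos\vartheta-x'\sin\vartheta)]$.

For $i=1,2$ define
$$v_i(\vartheta,x,\rho)=\tau^{-1}\,\mathbb E_{x'}\big[f(x\cos\vartheta+x'\sin\vartheta,\rho)\,x_i'\big].$$
Then $|v_i|\le1$, and the identity gives
$$\mathbb E[f\tilde\psi\mid\mathcal F]=\tau\sum_{i=1}^2\int\!\!\int_0^{\pi/2}\mathbb E_x\big[(E^\top v_i)^\top\nabla_{z_i}\Psi\big]\,d\vartheta\,d\rho.$$

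Let $\omega$ be the $N(0,C_0I_4)$ density. Because $z$ has bounded covariance, $\int\mathbb E_x|\nabla_z\Psi|^2\,\omega(\rho)^{-1}d\rho\le C$ for a large enough constant $C_0$. By Cauchy–Schwarz,
$$|\mathbb E[f\tilde\psi]|\le C\tau\sum_i\|E^\top v_i\|,$$
where now $\vartheta$ is uniform, $x$ is standard Gaussian and $\rho\sim\omega$, all independent of the data.

An algorithm can draw these variables and compute $v_i$ by Monte Carlo. So Lemma 6 applies, and the total bound is $C(\tau\sqrt\eta+\tau^{-1/4})+o(1)$. Take $\tau=\eta^{-2/5}$. ∎

**Lemma 8.** Let $\bar\theta$ be the complete-split estimator of $\hat B$. If a statistic $T$ of $N$ observations is stable with constant $L$, then
$$\big|N\,\mathbb E[T(\bar\theta-\theta)]-\sqrt n\,\partial_\kappa\mathbb ET\big|\le CL\eta^{1/10}+o(1).$$

*Proof.* Write $\approx$ for equality up to the stated error. Let $T^1$, $T^2$ and $T^{12}$ be obtained from $T$ by replacing observation 1, observation 2, or both, with observations $N+1$ and $N+2$ respectively. Put
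$$f_1=N(T-T^1),\qquad f_2=N(X_1^\top X_2)(T-T^1-T^2+T^{12}).$$
Both are admissible. By stability and Hölder's inequality, both have $L^{3/2}$ norm at most $CL$.

By symmetry and (9),
$$N\,\mathbb E[T(\bar\theta-\theta)]=N\,\mathbb E[Ta_1]-N\,\mathbb E[T\langle\Lambda,\xi_1^\top\xi_2\rangle].$$
Here $a_1$ is centered in observation 1, and $\xi_1^\top\xi_2$ is centered in each of observations 1 and 2. So we may replace $T$ by its first and second differences, respectively. Moreover, $\xi_1^\top\xi_2-(X_1^\top X_2)\rho_1\rho_2^\top$ is $O(1)$ in $L^2$. Hence
$$N\,\mathbb E[T(\bar\theta-\theta)]=\mathbb E[f_1a_1]-\big\langle\Lambda,\mathbb E[f_2\rho_1\rho_2^\top]\big\rangle+O(p^{-1/2}).\tag{18}$$

Define $M_1=\frac12\mathbb E[f_1\Xi_1]$ and $M_2=\frac12\mathbb E[f_2\,\Omega\varepsilon_1\varepsilon_2^\top\Omega]$. Apply the same centering argument to (6), and use $|X_1|^2/p=1+O(p^{-1/2})$ in $L^4$. This gives
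$$\sqrt n\,\nabla_S\mathbb ET=M_1,\qquad\sqrt n\,\nabla_G\mathbb ET=M_1+\kappa M_2+o(1).\tag{19}$$

Let $\hat\Gamma=\Sigma+\hat R$ and $\Theta=\hat\Gamma^{-1}(\rho_1\rho_1^\top-\hat\Gamma)\hat\Gamma^{-1}$. Gaussian conditioning yields
$$\mathbb E(\Xi_1\mid\rho,\mathcal F)=\Theta,\qquad\mathbb E(z_1z_1^\top-\hat R\mid\rho,\mathcal F)=\hat R\,\Theta\hat R,$$
$$\mathbb E(\Omega\varepsilon_1\varepsilon_2^\top\Omega\mid\rho,\mathcal F)=\hat\Gamma^{-1}\rho_1\rho_2^\top\hat\Gamma^{-1}.$$
Apply Lemma 7 entrywise to these three identities. By Hölder's inequality, replacing the outer factors $\hat R$ and $\hat\Gamma$ by $R=R(\kappa)$ and $\Gamma=\Gamma(\kappa)$ costs at most $CL\eta^{1/6}+o(1)$. We obtain
$$\mathbb E[f_1(z_1z_1^\top-\hat R)]\approx2RM_1R,\qquad\mathbb E[f_2\rho_1\rho_2^\top]\approx2\Gamma M_2\Gamma.$$
Also $\mathbb E[f_1(\varepsilon_1\varepsilon_1^\top-\Sigma)]=2\Sigma M_1\Sigma$ exactly. Substituting into (18),
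$$N\,\mathbb E[T(\bar\theta-\theta)]\approx2\langle M_1,\Sigma_0\Lambda\Sigma_0-R\Lambda R\rangle-2\langle M_2,\Gamma\Lambda\Gamma\rangle.$$
The right side equals $\langle M_1,H_1\rangle+\langle M_1+\kappa M_2,H_2\rangle$, and (19) finishes the proof. ∎

**Lemma 9.** Let a learner use $m=\lfloor\kappa'p\rfloor$ observations, where $\kappa'<\kappa$. Let $\bar B$ be its average over its randomness and all ordered training sets among $N-2$ observations. Then its complete-split estimator $\bar\theta$ is stable, with a constant that depends on $\kappa'$ but not on the learner. Moreover,
$$N\|\bar\theta-\theta\|^2\le C\Big(1+\frac{\|\hat B-\bar B\|^2}{\kappa-\kappa'}\Big)+o(1),$$
where $C$ depends on neither $\kappa'$ nor the learner.

*Proof.* Let $F$ be a matrix-valued symmetric function of $N-2$ observations, and let $F^{ij}$ be its value on the sample without $i$ and $j$. Define
$$\mathcal L_1F=\frac1{N(N-1)}\sum_{i\ne j}\langle(F^{ij})^\flat,W_i\rangle,\qquad\mathcal L_2F=\frac1{N(N-1)}\sum_{i\ne j}\operatorname{tr}(W_i\Pi W_jF^{ij}).$$
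Average $Q$ over the learner's randomness and the order of its training set, and keep the name $Q$. Let $\bar Q$ be its further average over the $m$-subsets of $N-2$ observations. By (9) and (10),
$$\bar\theta-\theta=\mathcal L_1\bar Q-\mathcal L_2\bar Q.$$

*Step 1: a single Hoeffding component.* Let $F=\bar Q_k$. Then $\mathcal L_1F$ and $\mathcal L_2F$ have pure Hoeffding orders $k+1$ and $k+2$. By symmetry,
$$\|\mathcal L_1F\|^2=\mathbb E\big[D_1\mathcal L_1F\cdot\langle(F^{12})^\flat,W_1\rangle\big],\qquad\|\mathcal L_2F\|^2=\mathbb E\big[D_1\mathcal L_2F\cdot\operatorname{tr}(W_1\Pi\Upsilon)\big],$$
where $\Upsilon=(N-1)^{-1}\sum_{j\ge2}W_jF^{1j}$ does not depend on observation 1. Cauchy–Schwarz and (11) give
$$N\|\mathcal L_1F\|^2\le2(k+1)\|F\|^2,\qquad N\|\mathcal L_2F\|^2\le2(k+2)\|\Upsilon\|^2.$$

Put $U=D_3F^{12}$ and $U'=D_2F^{13}$, so that $\|U\|^2=\|U'\|^2=k\|F\|^2/(N-2)$. Since $W_jF^{1j}$ is centered in observation $j$,
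$$\|\Upsilon\|^2\le C\|F\|^2+|\mathbb E\langle W_2U,W_3U'\rangle|.\tag{20}$$
By (11), the last term is at most $Ck\|F\|^2$. Thus for all $k$,
$$N\|\mathcal L_1F\|^2+N\|\mathcal L_2F\|^2\le C(k+1)^2\|F\|^2.\tag{21}$$
By (5), $\|\bar Q_k\|^2\le Ct^k$, where $t=m/(N-2)\to\kappa'/\kappa<1$. So (21), summed over $k$ with weights $(k+2)^2$, remains bounded. This proves stability.

*Step 2: for fixed $k$, the last term of (20) vanishes.* Expand
$$W_2W_3=(g_2^\top g_3)g_2g_3^\top-g_2g_2^\top-g_3g_3^\top+I.$$
The matrix $U$ is centered in observation 3 and does not depend on observation 2. The reverse holds for $U'$. Hence only the first summand contributes, and
$$|\mathbb E\langle W_2U,W_3U'\rangle|\le\mathbb E\big[|g_2^\top g_3|\,|U^\top g_2|^2\big]\le\sqrt3\,\mathbb E\big[|g_3|\,\|U\|_F^2\big].$$
The first inequality uses the symmetry between observations 2 and 3. The second is Cauchy–Schwarz in $g_2$.

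On $\{|g_3|\le2\sqrt p\}$, the last expectation is $O(kp^{-1/2})$. The complementary event has exponentially small probability, and $\|U\|_F\le C(2N)^k$ because $\bar Q$ is bounded. So the term is $o(1)$.

Use this for $k\le k_0$, use (21) for $k>k_0$, and let $k_0\to\infty$. We get
$$N\|\bar\theta-\theta\|^2\le C\sum_k(k+1)\|\bar Q_k\|^2+o(1).\tag{22}$$

*Step 3: summation.* The weights in (5) satisfy
$$kw_k\le kt^k\le\frac{1-t^k}{1-t}\le\frac{1-w_k}{1-t}.$$
Therefore
$$\sum_kk\|\bar Q_k\|^2\le\frac{\|Q\|^2-\|\bar Q\|^2}{1-t}=\frac{\|Q-\bar Q\|^2}{1-t}.$$
Finally, $\bar Q$ is the $L^2$ projection of $Q$ onto functions that are symmetric in the $N-2$ observations. One such function is obtained by substituting $\bar B$ for $\hat B$ in the definition of $Q$. That definition is Lipschitz in $\hat B$ on bounded sets, so $\|Q-\bar Q\|\le C\|\hat B-\bar B\|$. Inserting this in (22) completes the proof. ∎
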